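\documentclass[12pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\def\R{\mathbb{R}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\bf A short proof of global convergence of the Douglas-Rachford iteration for a sphere and a line}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Arag\'on Artacho and Borwein on the convergence of the Douglas-Rachford iteration for a circle and a line. It rests on one identity, checked by expanding squares, and on the inequality $\log t\le t-1$. The same argument gives Benoist's stronger theorem, which covers every secant line and every starting point off the singular hyperplane, in any real Hilbert space.
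\end{abstract}

\section{Introduction}

Let $A$ and $B$ be closed subsets of a real Hilbert space $X$, with nearest point projections $P_A,P_B$ and reflections $R_A:=2P_A-I$, $R_B:=2P_B-I$. The \emph{Douglas-Rachford scheme} searches for a common point of $A$ and $B$ by iterating the operator
\begin{equation}\label{DR_general}
T_{A,B}:=\tfrac12(I+R_BR_A)=I-P_A+P_B(2P_A-I).
\end{equation}
For intersecting convex sets the iterates converge weakly, because $T_{A,B}$ is firmly nonexpansive~\cite{LM79}. That property is lost when one of the sets is not convex.

Borwein and Sims~\cite{BS11} proposed as a model non-convex problem the unit sphere and a line,
$$S:=\{z\in X\colon\|z\|=1\},\qquad L:=\{\lambda a+\alpha b\colon\lambda\in\R\},$$
where $a,b$ are orthonormal. We assume throughout that $0\le\alpha<1$ and put
$$\beta:=\sqrt{1-\alpha^2}>0,$$
so that $S\cap L=\{\pm\beta a+\alpha b\}$. We write $(x,y)$ for the point $xa+y$, where $x\in\R$ and $y\in a^\perp$. Then $P_L(x,y)=(x,\alpha b)$, and $P_S(z)=z/\|z\|$ for $z\neq0$. By~\eqref{DR_general}, the iteration of $T_{S,L}$ reads
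\begin{equation}\label{DR}
x_{n+1}=\frac{x_n}{\rho_n},\qquad
y_{n+1}=\alpha b+\Big(1-\frac1{\rho_n}\Big)y_n,\qquad
\rho_n:=\sqrt{x_n^2+\|y_n\|^2}.
\end{equation}
In the plane one may regard $y_n$ as a real number and take $b=1$.

It was shown in~\cite{BS11} that~\eqref{DR} converges locally at both intersection points, and it was conjectured there that these points attract the whole half-spaces $x>0$ and $x<0$. The first explicit region of convergence with $\alpha>0$ is due to Arag\'on Artacho and Borwein, who followed the iterates through seven regions of the half-plane.

\begin{theorem}[{\cite[Theorem~2.1]{AB13}}]\label{th:AB}
Let $X=\R^2$, $\alpha=1/\sqrt2$ and $\varepsilon:=(1-2^{-1/3})^{3/2}$. For every starting point in $[\varepsilon,1]\times[0,\sqrt{1-\varepsilon^2}]$, the iterates~\eqref{DR} tend to $(\alpha,\alpha)$.
\end{theorem}

Benoist~\cite{B15} then settled the conjecture. He proved that on the strip $0<x\le1$ the function
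\begin{equation}\label{Benoist}
\begin{split}
F(x,y):={}&\tfrac12\|y-\alpha b\|^2+\tfrac12x^2-(1-\alpha)\log x\\
&+\alpha\sqrt{1-x^2}-\alpha\log\big(1+\sqrt{1-x^2}\big)
\end{split}
\end{equation}
decreases along~\eqref{DR}, and that the decrease is bounded away from zero outside each neighborhood of $(\beta,\alpha b)$; we quote the result in the form given in~\cite[Theorem~1.1]{G16}. Giladi~\cite{G16} deduced robust stability from it, and Dao and Tam~\cite{DT19} extended the construction to graphs of functions. See~\cite{L20} for an account of this line of work.

Our purpose is to give a simpler proof of these known convergence results. The idea of adding a function of $x$ to $\|y-\alpha b\|^2$ to obtain a Lyapunov function is Benoist's. What we contribute is a different choice of that function, for which the decrease in one step is \emph{identically} a sum of three nonnegative terms. No case distinction is needed, and the limit can be read off from those terms without compactness or a local convergence theorem. None of the results quoted above is used.

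\section{Convergence}

We shall prove the following statement. It contains Theorem~\ref{th:AB}, where $\beta=\alpha$ and $x_0\ge\varepsilon>0$.

\begin{theorem}\label{th:main}
If $x_0>0$, then the sequence $(x_n,y_n)$ defined by~\eqref{DR} converges in norm to $(\beta,\alpha b)$.
\end{theorem}

If $x_n>0$, then $\rho_n>0$ and $x_{n+1}>0$. Hence the sequence is well defined and stays in the half-space $x>0$. On this half-space we define
\begin{equation}\label{V}
V(x,y):=\|y-\alpha b\|^2+\tfrac12x^2-\beta^2\log x.
\end{equation}
We first compute how $V$ changes in one step, and then sum over all steps. It is convenient to use the polar form
$$(x_n,y_n)=\rho_n(c_n,s_n),\qquad c_n>0,\qquad c_n^2+\|s_n\|^2=1.$$
In the plane, $c_n$ and $s_n$ are the cosine and sine of the argument of $(x_n,y_n)$.

\begin{lemma}\label{lem:identity}
If $x_n>0$, then
\begin{equation}\label{identity}
\begin{split}
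&V(x_n,y_n)-V(x_{n+1},y_{n+1})\\
&\qquad=\rho_n\|s_n-\alpha b\|^2+\beta^2(\rho_n-1-\log\rho_n)+\tfrac12(\rho_n-1)^2c_n^2.
\end{split}
\end{equation}
\end{lemma}

\begin{proof}
We drop the index from $\rho_n,c_n,s_n$. By~\eqref{DR}, $x_{n+1}=c$ and $y_{n+1}-\alpha b=(\rho-1)s$. The first term of $V$ therefore contributes
\begin{align}
\|\rho s-\alpha b\|^2-(\rho-1)^2\|s\|^2
&=(2\rho-1)\|s\|^2-2\rho\langle s,\alpha b\rangle+\alpha^2\nonumber\\
&=\rho\|s-\alpha b\|^2+(\rho-1)(\|s\|^2-\alpha^2)\nonumber\\
&=\rho\|s-\alpha b\|^2+(\rho-1)(\beta^2-c^2)\label{ypart}
\end{align}
to the left side of~\eqref{identity}; in the last step we used $c^2+\|s\|^2=1=\alpha^2+\beta^2$. Since $x_n=\rho c$, the other two terms of $V$ contribute
\begin{equation}\label{xpart}
\tfrac12(\rho^2-1)c^2-\beta^2\log\rho=(\rho-1)c^2+\tfrac12(\rho-1)^2c^2-\beta^2\log\rho.
\end{equation}
Adding~\eqref{ypart} and~\eqref{xpart} gives~\eqref{identity}.
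\end{proof}

The theorem follows at once.

\begin{proof}[Proof of Theorem~\ref{th:main}]
The function $h(t):=t-1-\log t$ decreases strictly on $(0,1]$, increases strictly on $[1,\infty)$, and vanishes at $1$. In particular $h\ge0$, so all three terms on the right of~\eqref{identity} are nonnegative. Also $V\ge0$, because $\log x=\frac12\log x^2\le\frac12x^2$ and $\beta^2\le1$. Summing~\eqref{identity} over $n$, we obtain
$$\sum_{n=0}^\infty\Big(\rho_n\|s_n-\alpha b\|^2+\beta^2h(\rho_n)\Big)\le V(x_0,y_0)<\infty.$$
As $\beta>0$, this gives $h(\rho_n)\to0$, and so $\rho_n\to1$. It also gives $\rho_n\|s_n-\alpha b\|^2\to0$, and so $s_n\to\alpha b$. Hence $c_n=\sqrt{1-\|s_n\|^2}\to\beta$, and $(x_n,y_n)=\rho_n(c_n,s_n)\to(\beta,\alpha b)$.
\end{proof}

\begin{remark}
Formula~\eqref{ypart} shows how to find $V$. For any function $g$, the quantity $\|y-\alpha b\|^2+g(x)$ drops in one step by
$$\rho\|s-\alpha b\|^2+\Big[g(\rho c)-g(c)-(\rho c-c)\Big(c-\frac{\beta^2}{c}\Big)\Big].$$
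The bracket is nonnegative if $g$ is convex and $g'(x)=x-\beta^2/x$. The second requirement leads to~\eqref{V}, and it implies the first.

For comparison, put $t:=\sqrt{1-x^2}$. The function $2F$ from~\eqref{Benoist} corresponds to $xg'(x)=2t(\alpha-t)$. When $\alpha>0$ that $g$ is not convex, since $g'$ vanishes at $\beta$ and at $1$ and is positive in between. Our choice is $xg'(x)=(\alpha+t)(\alpha-t)$. Replacing the factor $2t$ by $\alpha+t$ thus removes both the square roots and the failure of convexity.
\end{remark}

We end by recording the two-sided statement conjectured in~\cite{BS11} and first proved in~\cite{B15}. It follows from Theorem~\ref{th:main} because~\eqref{DR} commutes with the map $(x,y)\mapsto(-x,y)$.

\begin{corollary}
The iterates~\eqref{DR} converge in norm to $\beta a+\alpha b$ if $x_0>0$, and to $-\beta a+\alpha b$ if $x_0<0$.
\end{corollary}

The hyperplane $x=0$ has to be excluded, since iterates that start there remain there for as long as~\eqref{DR} is defined.

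\end{document}
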